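# Constant-factor approximation for connected sensor cover with arbitrary sensing radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Connected Sensor Problem (CSP) asks for sensors, chosen among candidate sites in the plane, that cover given users and form a connected network. Its known polynomial-time guarantees deteriorate with a hop parameter $h$, with the ratio of sensing radius to communication radius, or with the size of the instance. We give a polynomial-time constant-factor approximation for the minimum-cost version, with no restriction on $h$ or on the ratio. The sensors share one communication radius, site costs are arbitrary and nonnegative, and each user may have its own sensing radius. The algorithm is deterministic when all sensing radii are at least three times the communication radius, and randomized otherwise. This answers the minimum version of a question of Huang, Li and Shi, and gives a randomized constant-factor approximation for maximum network lifetime. For the budgeted version, with $K$ sensors, $m$ users and any common sensing radius, we obtain expected ratio $\Omega(1/\log(2m/f^*))$, where $f^*$ is the optimal coverage.

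**Keywords:** Connected sensor cover; UAV communication; Approximation algorithms

## 1. Introduction

A fleet of unmanned aerial vehicles (UAVs) that replaces failed base stations must reach its users and stay connected. The same holds for Internet of Things sensors that monitor a plant. The CSP models both situations by a set of candidate sites and a set of users in the plane. Its *minimum version*, called connected sensor cover, asks for the cheapest connected set of sites that covers all users. Its *budgeted version* asks for at most $K$ connected sites that cover as many users as possible.

Lv, Wu, Xu and Yang [1], following Xu et al. [2], approach the budgeted version through $h$-hop independence. This property holds when any two sites with a common user are fewer than $h$ hops apart. They obtain the ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$ for curvature $\alpha$. However, $h$ is unbounded in the CSP. It grows with the sensing radius, and the two ends of a long U-shaped chain of sites can share a user.

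Huang, Li and Shi [3] removed the hop assumption but lost a factor $O(C^2)$, where $C\ge1$ bounds the ratio of the sensing radius to the communication radius. They asked whether the two versions have constant approximations without a bound on $C$. We answer this question for the minimum version and give a partial answer for the budgeted version.

### 1.1. Main contributions

All results concern sites in the plane with a common communication radius.

- The minimum version has a randomized polynomial-time algorithm whose expected ratio is an absolute constant (Theorem 9). Site costs and the sensing radii of individual users are arbitrary. Randomness is needed only for users whose radius is less than three times the communication radius.
- In the same setting, maximum-lifetime connected coverage has a randomized constant-factor approximation (Corollary 10).
- For any common sensing radius, the budgeted version has a randomized polynomial-time algorithm with expected ratio $\Omega(1/\log(2m/f^*))$ (Theorem 12). This is constant whenever $K$ connected sensors can cover a constant fraction of the $m$ users.

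The constants and the exponent of the running time are large, and we do not optimize them.

Section 2 discusses earlier work. Section 3 states the model and replaces the communication graph by a plane graph. Section 4 gives the algorithm for the minimum version and its analysis. Section 5 treats lifetime and budgets, and Section 6 concludes.

## 2. Related works

Gupta et al. [4] introduced the minimum version and obtained the ratio $O(r\log n)$ for $n$ sites. Here $r$ bounds the hop distance between sites with overlapping sensing areas. Wu et al. [5] improved this to $O(r)$, and Huang et al. [3] obtained $O(C^2)$. These results assume unit costs.

To our knowledge, the best polynomial-time ratio without assumptions on $r$ or $C$ comes from the group Steiner tree problem. Belgi and Nutov [6], building on work of Hajiaghayi and Yun, achieve $O(\log\min\{n,m\}\log m)$ for $m$ groups. That route cannot give a constant, since group Steiner tree is polylogarithmically hard even on trees [7].

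For the budgeted version, Kuo et al. [8] obtained $\Omega(1/\sqrt K)$. Khuller et al. [9] gave a constant for budgeted connected domination, and their method underlies the $\Omega(1/h)$ ratios of [1,2,10]. Huang et al. [3] obtained $\Omega(1/C^2)$. For general monotone submodular objectives, Cervenjak et al. [11] obtained $\Omega(\varepsilon^3/K^{\varepsilon})$, and the orienteering algorithm of [6] yields $\Omega(1/\log K)$. Theorem 12 improves the last bound for the CSP when $m/f^*=K^{o(1)}$.

Several of our ideas have precedents.

- Mitchell [12] uses dynamic programming to compute a route that handles only its exterior. Biedl et al. [13] optimize over triangulated enclosing curves that may overlap themselves.
- Marx and Pilipczuk [14] base algorithms on the Voronoi diagram of an unknown optimum.
- Bateni et al. [15] repeatedly improve a poor solution to planar group Steiner tree when each group lies on a face. Our groups are overlapping disks through which the network may pass.
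- Fox et al. [16] use cycles that are cheap relative to the weight they enclose.
- Our prices are Bird's allocation [17], bounded as in [6, Lemma 4]. Lemma 1(a) is a variant of a crossing property in [18], and Lemma 8 is the argument of [3] with costs added.

## 3. Problem formulation

### 3.1. System model

Let $V$ be a set of $n$ distinct sites and $P$ a set of $m\ge1$ users in the plane. All input numbers are rational. Site $v$ has a cost $c(v)\ge0$, scaled to be an integer. The communication radius is $1$, so the communication graph $G$ joins $u,v\in V$ when $|uv|\le1$. A set $S\subseteq V$ is *connected* if $G[S]$ is connected.

User $p$ has a sensing radius $R_p$, and site $v$ *covers* $p$ if $|vp|\le R_p$. In the classical model all $R_p$ are equal. We call $p$ *wide* if $R_p\ge3$, and *narrow* otherwise.

The minimum version minimizes $c(S)$ over connected sets $S$ that cover $P$. The budgeted version maximizes the number of covered users over connected sets with $|S|\le K$. We denote its optimum by $f^*$.

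We try every site $\rho$ as a root that the solution must contain, and restrict $V$ to the component of $\rho$. For the minimum version, we skip roots whose component does not cover $P$, and write $\mathrm{OPT}$ for the optimum with root $\rho$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### 3.2. Known results

We use three published results.

**Steiner tree [19].** Suppose $x\ge0$ gives total value at least $1$ to every edge cut that separates two terminals. For edge lengths $\ell\ge0$, a tree of length at most $2\sum_e\ell(e)x_e$ spanning the terminals can be found in polynomial time.

**Hitting disks [20].** Given weighted points, disks and a fractional hitting set $y$, a randomized polynomial-time algorithm finds a hitting set of expected cost $O(\sum_v c(v)y_v)$. By lifting, this is a case of weighted covering by half-spaces in $\mathbb R^3$.

**Packing [21,22].** Suppose a minimum-cost member of a set family can be approximated within a factor $a$ for all nonnegative element costs. Then maximum fractional packing of the family under element capacities can be approximated within $2a$, using polynomially many calls.

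### 3.3. A plane model of the network

Take a square grid of side $1/30$, shifted so that no site or user lies on a grid line. Its squares have diameter $d=\sqrt2/30<0.05$.

A *link* is a segment $uv$ with $u,v\in V$ and $|uv|\le1$, where $u=v$ is allowed. Its cost is $c(u)+c(v)$. A link *supports* the four sides of every closed grid square that it meets. These $O(1)$ sides form a connected graph, and all their points are within distance $d$ of the link.

Let $Q$ be the plane graph of supported grid edges. It is connected and has $O(n)$ vertices, which we call *nodes*. For each edge $e$ of $Q$, fix a cheapest supporting link and let the *length* $\ell(e)$ be its cost. For a subgraph $X$, let $L(X)$ be the set of endpoints of the links fixed for its edges. A node $b$ *serves* a wide user $p$ if $|pb|\le R_p-0.1$.

**Lemma 1.** *Let the link $uv$ be within distance $d$ of a point $z$.*

*(a) Every link within distance $d$ of $z$ has an endpoint within distance $1$ of $u$ or $v$.*

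*(b) Every site within distance $0.4$ of $z$ is within distance $1$ of $u$ or $v$.*

*(c) If $p$ is wide and $|pz|\le R_p-0.1$, then $u$ or $v$ covers $p$.*

**Proof.** (a) Translate the second link by at most $2d<0.1$ so that the links share a point $z'$. It suffices to find endpoints, one from each link, that are now within distance $0.9$.

Let $a,a'\le1/2$ be the distances from $z'$ to the nearer endpoint of each link. If $a+a'\le0.9$, we are done. Otherwise $a,a'>0.4$, so $z'$ is interior to both links and all four endpoints are within $0.6$ of it. Two endpoints from different links subtend an angle of at most $90^\circ$ at $z'$. Their distance is at most $0.6\sqrt2<0.9$.

(b) The distance to the nearer endpoint is at most $0.4+d+1/2<1$.

(c) Some point $z'=(1-t)u+tv$ of the link has $|pz'|\le R_p-0.05$. Since $R_p\ge3$,
$$(1-t)|pu|^2+t|pv|^2=|pz'|^2+t(1-t)|uv|^2\le(R_p-0.05)^2+\tfrac14\le R_p^2. \qquad\square$$

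**Lemma 2.** *(a) Let $X\subseteq Q$ be connected and contain an edge. Then $L(X)$ is connected, costs at most $\ell(X)$, and covers every user served by a node of $X$. It stays connected when sites within distance $0.4$ of nodes of $X$ are added.*

*(b) For every connected $S\subseteq V$ there is a connected subgraph $Q(S)$ of length $O(c(S))$ that contains the four sides of every square containing a site of $S$.*

*(c) Suppose a site $s$ covers a wide user $p$, the segment $ps$ meets an edge $e$ of $Q$, and some endpoint of $e$ does not serve $p$. Then all points of $e$ are within distance $0.2$ of $s$.*

**Proof.** Part (a) follows by applying Lemma 1 at the nodes of $X$.

For (b), a Euclidean minimum spanning tree of $S$ consists of links and has maximum degree at most $6$. Take all grid edges supported by these links or by the links $ss$ with $s\in S$.

For (c), let $z$ be a common point of $ps$ and $e$. Then $|pz|>R_p-0.1-1/30$, so $|zs|<0.1+1/30$. Every point of $e$ is therefore within $0.1+2/30<0.2$ of $s$. $\square$

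## 4. Approximation algorithm

This section proves the constant ratio for the minimum version. Until Lemma 8, only wide users are considered.

### 4.1. Basic idea

We first relax the problem: a user may be either covered or enclosed by a cycle of the solution. The relaxed solution is responsible only for its exterior. The exterior of a tree can be cut into a triangulated polygon, so dynamic programming finds a relaxed solution of cost $O(\mathrm{OPT})$.

The enclosed users are then covered with pieces of a known feasible solution $A$. This is affordable unless some cycle is much cheaper than the part of $A$ that it encloses. In that case we add the cycle to a backbone and run the dynamic program again, allowing only cycles that avoid the backbone.

The cycles kept for the backbone have disjoint interiors, so together they cost a small fraction of $c(A)$. The optimum must come close to each of them, so they are also cheap to connect. We end with a solution of cost $c(A)/2+O(\mathrm{OPT})$, and repeat.

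### 4.2. Approximation algorithm

**Fences.** Fix a side $e_0$ of the square containing $\rho$, and an endpoint $o$ of $e_0$. Then $\ell(e_0)\le2c(\rho)$. A *backbone* is a subtree of $Q$ containing $e_0$.

A *fence* is a simple cycle $\gamma$ of $Q$ that avoids $o$. Its *interior* $\operatorname{int}\gamma$ is the component of $\mathbb R^2\setminus\gamma$ that does not contain $o$. This may be the unbounded component. The fence *traps* a user $p$ if $p\in\operatorname{int}\gamma$ and no node of $\gamma$ serves $p$. For $S\subseteq V$, put
$$S_\gamma=\{s\in S:\ s\in\operatorname{int}\gamma,\text{ or } s\text{ is within distance }1\text{ of a site of }L(\gamma)\}.$$

A family $\mathcal H$ of fences is *separated* if its members are node-disjoint and have disjoint interiors. To *insert* a fence $\gamma$, we add it to $\mathcal H$ and remove any member whose interior contains $\gamma$.

**Prices and the backbone.** Given a separated family $\mathcal H$, contract each of its fences in $Q$. Compute a minimum spanning tree on $\{o\}\cup\mathcal H$ in the resulting shortest-path metric, and root it at $o$. The *price* $\pi(\gamma)$ is the length of the parent edge of $\gamma$.

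The corresponding shortest paths, the fences and $e_0$ form a connected subgraph of $Q$. Let $\Gamma(\mathcal H)$ be a spanning tree of it that contains $e_0$. Writing $\pi(\mathcal H)$ and $\ell(\mathcal H)$ for sums over the family, we have
$$\ell(\Gamma(\mathcal H))\le2c(\rho)+\pi(\mathcal H)+\ell(\mathcal H). \tag{1}$$

**The unfolded graph.** Given a backbone $\Gamma$, let $Q-\Gamma$ be $Q$ with the nodes of $\Gamma$ deleted. Form a graph $B$ as follows. Start with $\Gamma$. For every edge $ab$ of $Q$ with $a\in\Gamma$ and $b\notin\Gamma$, add a private copy of $Q-\Gamma$ and join $a$ to the copy of $b$.

Nodes of $B$ keep their positions in the plane. Edges of $\Gamma$ have length $0$ in $B$, and other edges keep their lengths. Every edge of $B$ with an endpoint in $\Gamma$ is a bridge.

**Candidate points and parity.** Fix a triangle $\Delta$ that contains $Q$, $V$ and $P$ in its interior. Let $\Lambda$ consist of the side lines of $\Delta$, the lines containing edges of $Q$, and the bisectors of pairs of sites. Form $\Lambda'$ by adding every line determined by a site and a crossing point of $\Lambda$. Let $Y$ consist of the crossing points of $\Lambda'$ and the midpoints of pairs of them. The set $Y$ has polynomial size and contains the nodes of $Q$.

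For $q\in P\cup\{o\}$, put $\tilde q=q+(\xi,\xi^2)$. Choose $\xi>0$, of polynomial bit length, so small that:

- $\tilde q$ lies on no line through two points of $Y$, and on no vertical line through a point of $Y$;
- no line through two points of $Y$ strictly separates $q$ from $\tilde q$.

For a polygonal line with vertices in $Y$, let $\chi_p$ be its total number of crossings with the upward rays from $\tilde p$ and $\tilde o$, modulo $2$. This quantity is additive over segments, and it vanishes on closed polygonal lines with collinear vertices. On a simple closed polygon, it equals $1$ exactly when the polygon separates $\tilde p$ from $\tilde o$. In particular, a fence has $\chi_p(\gamma)=1$ exactly when $p\in\operatorname{int}\gamma$.

**Ports and steps.** A *port* is a tuple $x=(b,z,y,s)$, where $b$ is a node of $B$ and $z,y\in Y$. The *label* $s$ is either a site with $|sb|\le0.4$ or a blank of cost $0$. Informally, $b$ is the current position of a walk, $y$ is a triangle corner tied to $b$ through $z$, and $s$ is an extra sensor. The port *accounts for* $p$ if $b$ serves $p$ or $s$ covers $p$.

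A *step* from $(b,z,y,s)$ to $(b',z',y',s')$ is allowed if $b=b'$ or $bb'$ is an edge of $B$, and
$$\chi_p(b,z,y,y',z',b',b)=0\quad\text{for every user }p. \tag{2}$$
Its cost is the length of $bb'$ in $B$ (zero if $b=b'$), plus $c(s')$ if $s'\ne s$.

**Certified tours.** A *certified tour* consists of:

- ports $x_0,\dots,x_N=x_0$ joined by allowed steps, where $x_i=(b_i,z_i,y_i,s_i)$, $b_0=o$ and $3\le N\le2|Y|$;
- a triangulation of the abstract polygon with corners $0,\dots,N-1$;
- one marked triangle of this triangulation.

Its *cost* is $c(s_0)$ plus the costs of its steps.

An unmarked triangle $ijk$ *claims* $p$ if $\chi_p(y_i,y_j,y_k,y_i)=1$. The marked triangle claims $p$ if this value is $0$. A triangle *misses* $p$ if it claims $p$ and none of its three ports accounts for $p$. The *loss* on a user set $W$ is the number of pairs of a triangle and a user in $W$ that it misses.

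---

**Algorithm 1: Cover or enclose**

**Require:** a backbone $\Gamma$, a set $W$ of wide users, and an integer $0\le t\le|W|$.

1. Compute a cheapest certified tour with loss at most $t$ on $W$. If none exists, report cost $\infty$.
2. Project the walk $b_0,\dots,b_N$ to $Q$. Let $X$ be its union with $\Gamma$, and let $Z$ be the set of nonblank labels.
3. Split the edges that the projected walk uses an odd number of times into edge-disjoint simple cycles $\gamma_1,\gamma_2,\dots$.
4. Return $X$, $Z$, the cycles, and the cost $\kappa$ of the tour.

---

The main algorithm uses an absolute constant $\theta>0$, which is fixed in the proof of Lemma 7.

---

**Algorithm 2: Connected cover of the wide users**

**Require:** the root $\rho$ and the set $W$ of all wide users.

1. Set $A\leftarrow V$.
2. Set $\mathcal H\leftarrow\emptyset$.
3. Run Algorithm 1 with $\Gamma(\mathcal H)$, $W$ and $t=0$.
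4. If some $\gamma_i$ traps a user and $\ell(\gamma_i)<\theta\,c(A_{\gamma_i})$, insert one such $\gamma_i$ into $\mathcal H$ and go to line 3.
5. Set $A'\leftarrow\{\rho\}\cup L(X)\cup Z\cup\bigcup\{A_{\gamma_i}:\gamma_i\text{ traps a user}\}$.
6. If $c(A')<\frac34c(A)$, set $A\leftarrow A'$ and go to line 2. Otherwise return $A$.

---

### 4.3. Algorithm analysis

The triangles of a certified tour may overlap in the plane. The first lemma shows that this does no harm.

**Lemma 3.** *Algorithm 1 runs in polynomial time. If $\kappa$ is finite, then:*

*(a) $\{\rho\}\cup L(X)\cup Z$ is connected, and $\ell(X)-\ell(\Gamma)+c(Z)\le\kappa$;*

*(b) the cycles $\gamma_i$ are fences in $X$ that avoid the nodes of $\Gamma$, and $\sum_i\ell(\gamma_i)\le\kappa$;*

*(c) all but at most $t$ users of $W$ are covered by $L(X)\cup Z$ or trapped by some $\gamma_i$.*

**Proof.** Consider a sequence of $j$ steps from a port $x$ to a port $x'$, together with a triangulation of the polygon closed by the chord $xx'$. Let $D(x,x',j,a,k)$ be the least total step cost when $a\in\{0,1\}$ triangles are marked and the loss is $k\le t$.

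For $j=1$, the entry is finite only if the step is allowed and $a=k=0$. For $j\ge2$, the triangle on the chord has a third port $x''$. The entry is the minimum of
$$D(x,x'',j_1,a_1,k_1)+D(x'',x',j_2,a_2,k_2)$$
over $x''$ and over indices with $j_1+j_2=j$, $a_1+a_2+a'=a$ and $k_1+k_2+k'=k$. Here $a'$ indicates whether the new triangle is marked, and $k'$ is the number of users of $W$ that it misses. The table has polynomial size. Adding the closing step and the cost of the first label completes line 1. Line 3 is possible because the edges used an odd number of times by a closed walk form a graph with even degrees.

(a) The walk starts at $o$, so $X$ is connected. The sites of $Z\cup\{\rho\}$ are within $0.4$ of nodes of $X$, so Lemma 2(a) applies. The tour pays for every label and for every edge of $X$ outside $\Gamma$.

(b) An edge of the projected walk with an endpoint in $\Gamma$ has exactly one preimage in $B$. That preimage is a bridge, so it is used an even number of times. Hence the cycles avoid $\Gamma$, and the length bound follows from (a).

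(c) At most $t$ users of $W$ are missed by some triangle. Let $p\in W$ be any other user, and suppose $L(X)\cup Z$ does not cover it. By Lemma 2(a), no port accounts for $p$, so no triangle claims $p$. Thus $\chi_p$ is $1$ on the marked triangle and $0$ on all others.

When we sum over the triangles, each diagonal occurs twice. Hence $\chi_p(y_0,\dots,y_N)=1$. When we sum (2) over the steps, each path $b_i,z_i,y_i$ occurs twice. Hence
$$\sum_i\chi_p(\gamma_i)\equiv\chi_p(b_0,\dots,b_N)\equiv\chi_p(y_0,\dots,y_N)\equiv1\pmod 2.$$
So $p\in\operatorname{int}\gamma_i$ for some $i$. No node of $X$ serves $p$, and therefore $\gamma_i$ traps it. $\square$

The next lemma is the main structural step. Its cost bound does not depend on the backbone.

**Lemma 4.** *There is an absolute constant $\beta$ with the following property. Let $\Gamma$ be a backbone, $W$ a set of wide users, and $S\ni\rho$ a connected set. Then some certified tour has cost at most $\beta c(S)$ and loss at most the number of users of $W$ that $S$ does not cover.*

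**Proof.** Let $X=\Gamma\cup Q(S)$. This graph is connected because both parts contain $e_0$. Call a grid square *occupied* if it contains a site of $S$.

*Step 1: a convex subdivision.* For $s\in S$, let $V_s$ be the Voronoi cell of $s$ with respect to $S$, intersected with $\Delta$. Cut $V_s$ along the rays from $s$ through the corners of $V_s$ and through the endpoints of $e\cap V_s$ for all edges $e$ of $X$. This gives triangular sectors with apex $s$.

An edge of $X$ that enters the interior of a sector crosses it from one radial side to the other. Such edges avoid $s$ and do not cross each other, so they cut the sector into convex pieces. Every piece other than the one containing $s$ has a *front side*, namely the side that faces $s$. The front side lies in one edge of $X$, and its midpoint is interior to $V_s$. It meets the segment $qs$ for every point $q$ of the piece.

The boundary of each occupied square lies in $X$. Hence every piece either lies in an occupied square or has its interior outside all of them, and the pieces containing sites of $S$ are of the first kind. Replace the pieces in each occupied square by the square itself. Now $\Delta$ is divided into convex faces, and $X$ lies on their boundaries.

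Give each face a *pivot* on $X$. For an occupied square, take one of its corners. For any other face, take the midpoint of its front side. The vertices of the subdivision are the corners of faces, the pivots, and the nodes of $X$. They all belong to $Y$.

*Step 2: a triangulation.* Triangulate each face combinatorially by the fan from its pivot. The corresponding straight triangles tile the face, and some of them may be degenerate. Call them *inner* triangles.

In the outer face, cut off the vertices along each side of $\Delta$ by a fan from one end of that side. This produces degenerate triangles and leaves one triangle with the corners of $\Delta$. We obtain a triangulation $\mathcal M$ of the sphere, in which parallel edges are allowed.

*Step 3: a spanning tree.* Extend $\Gamma$ to a spanning tree $T$ of $X$. Each component of $T-\Gamma$ is joined to $\Gamma$ by exactly one edge of $T$. We may therefore regard $T$ as a subtree of $B$.

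Choose one endpoint of every edge $e$ of $X$. For a vertex $z$ of $\mathcal M$ in the relative interior of $e$, let $b(z)$ be the chosen endpoint. For a node $z$ of $X$, let $b(z)=z$. Form a spanning tree $T^+$ of $\mathcal M$ from the following edges:

- all subdivision edges along edges of $T$;
- along each other edge of $X$, all subdivision edges except the last, counted from the chosen endpoint;
- for each vertex $y$ not on $X$, one edge to the pivot of a face containing $y$. We call this edge a *spoke*.

*Step 4: the tour.* For a point $z$, let $\sigma(z)$ be its nearest site in $S$ if that site is within distance $0.2$, and blank otherwise. Break ties by a fixed order. Give a vertex $z$ on $X$ the port $(b(z),z,z,\sigma(z))$. Give a vertex $y$ with a spoke to $z$ the port $(b(z),z,y,\sigma(z))$. These are valid ports, since $0.2+1/30<0.4$.

Every edge of $T^+$ is an allowed step in both directions. Along a spoke, the node $b$ is unchanged, and the line in (2) retraces itself. Along an edge $e$ of $X$, the node $b$ changes only if $e\in T$, and all points in (2) are collinear.

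Cutting the sphere along $T^+$ gives a triangulated polygon whose boundary traverses each edge of $T^+$ once in each direction. It has fewer than $2|Y|$ sides. Start at an occurrence of $o$, and mark the inner triangle containing $\tilde o$. This is a certified tour.

*Step 5: the cost.* Each edge of $T$ outside $\Gamma$ is paid for twice, for a total of at most $2\ell(Q(S))=O(c(S))$.

For $s\in S$, the set $\{z:\sigma(z)=s\}$ is convex and lies within distance $0.2$ of $s$. It meets $O(1)$ edges of $X$, each in an interval. Spokes do not change labels, so only $O(1)$ edges of $T^+$ have the label $s$ at exactly one end. Hence $c(s)$ is paid $O(1)$ times.

*Step 6: the loss.* Degenerate triangles claim no user. Neither does the triangle with the corners of $\Delta$, which contains both $\tilde p$ and $\tilde o$. So a user $p$ is claimed only by the unique inner triangle containing $\tilde p$. Let $F$ be the face of this triangle, and let $z$ be the pivot of $F$. Then $z$ is a vertex of the triangle, and $p$ lies in the closed face $F$ by the choice of $\xi$.

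Suppose $S$ covers $p\in W$. We show that the port of $z$ accounts for $p$. If $F$ is an occupied square, then $|pz|\le d$, so $b(z)=z$ serves $p$.

Otherwise $F\subseteq V_s$ for some $s\in S$. Then $s$ is a nearest site of $S$ to $p$, so it covers $p$. The segment $ps$ meets the edge $e$ of $X$ that contains the front side of $F$, and $b(z)$ is an endpoint of $e$. If $b(z)$ does not serve $p$, then $|zs|\le0.2$ by Lemma 2(c). Since $z$ is interior to $V_s$, we get $\sigma(z)=s$, as required. $\square$

We next show how trapped users are covered.

**Lemma 5.** *Let $S\ni\rho$ be connected, and let $\gamma$ be a fence.*

*(a) The set $L(\gamma)\cup S_\gamma$ is connected.*

*(b) Every user trapped by $\gamma$ and covered by $S$ is covered by $S_\gamma$.*

**Proof.** (a) It suffices to consider a site $s\in S\cap\operatorname{int}\gamma$. Follow a path of links in $G[S]$ from $s$ to $\rho$, and then the segment $\rho o$. This curve meets $\gamma$. Let $z$ be the first meeting point. All earlier sites lie in $\operatorname{int}\gamma$, and hence in $S_\gamma$.

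The point $z$ either lies on a link of the path or is within distance $d$ of the link $\rho\rho$. By Lemma 1(a), an endpoint of that link is within distance $1$ of a site of $L(\gamma)$. This endpoint belongs to $S_\gamma$, so $s$ is connected to $L(\gamma)$ through $S_\gamma$.

(b) Let $s\in S$ cover the trapped user $p$. If $s\notin\operatorname{int}\gamma$, then $ps$ meets $\gamma$. Lemmas 2(c) and 1(b) give $s\in S_\gamma$. $\square$

**Lemma 6.** *There are absolute constants $C_1,C_2$ such that the following hold for every separated family $\mathcal H$ and every connected $S\ni\rho$.*

*(a) Each site belongs to $S_\gamma$ for at most $C_1$ fences $\gamma\in\mathcal H$.*

*(b) Let $\mathcal H_S$ consist of the members of $\mathcal H$ that trap a user covered by $S$. Then $|\mathcal H_S|\le C_1|S|$ and*
$$\pi(\mathcal H_S)\le C_2\Big(c(S)+\sum_{\gamma\in\mathcal H_S}\max_{e\in\gamma}\ell(e)\Big).$$

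*(c) Inserting a fence that avoids the nodes of $\Gamma(\mathcal H)$ keeps the family separated. Any sequence of such insertions has length $O(n^2)$.*

**Proof.** (a) A site lies in at most one of the interiors. If it is within distance $1$ of $L(\gamma)$, then it is within distance $3$ of a node of $\gamma$. There are $O(1)$ such nodes, and the fences are node-disjoint.

(b) For $\gamma\in\mathcal H_S$, the set $S_\gamma$ is nonempty by Lemma 5(b). Part (a) gives the first bound.

By Lemma 5(a), some $s\in S_\gamma$ is within distance $1$ of an endpoint $u$ of the link $uv$ fixed for an edge $e\in\gamma$. The grid edges supported by $su$ and $uv$ join the square of $s$ to $e$. Their length is $O(c(s)+\ell(e))$. Add these edges to $Q(S)$ for all $\gamma\in\mathcal H_S$. We obtain a connected graph that contains $o$ and meets every member of $\mathcal H_S$. By (a), its length is
$$\lambda=O\Big(c(S)+\sum_{\gamma\in\mathcal H_S}\max_{e\in\gamma}\ell(e)\Big).$$

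Delete the parent edges of the members of $\mathcal H_S$ from the minimum spanning tree that defines the prices. Each remaining component contains exactly one element of $\{o\}\cup\mathcal H_S$. Doubling and shortcutting the graph above reconnects these components at cost at most $2\lambda$. Minimality gives $\pi(\mathcal H_S)\le2\lambda$.

(c) Let $\gamma$ be the new fence. The backbone is connected, avoids $\gamma$, and contains $o$ and all nodes of the old fences. Since $Q$ is a plane graph, every old fence $\gamma'$ is disjoint from $\gamma\cup\operatorname{int}\gamma$.

If $\gamma$ lies outside $\operatorname{int}\gamma'$, then the connected set $\gamma'\cup\operatorname{int}\gamma'$ avoids $\gamma$, so the two interiors are disjoint. If $\gamma\subset\operatorname{int}\gamma'$, then the complement of $\operatorname{int}\gamma'$ is connected, contains $o$ and avoids $\gamma$. In this case $\operatorname{int}\gamma\subset\operatorname{int}\gamma'$. This happens for at most one $\gamma'$, which is removed.

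Thus the family stays separated. An insertion either increases $|\mathcal H|$, or keeps $|\mathcal H|$ and decreases the number of nodes on or inside its fences. Both quantities are $O(n)$. $\square$

**Lemma 7.** *Algorithm 2 runs in deterministic polynomial time. It returns a connected set that contains $\rho$, covers all wide users, and costs $O(\mathrm{OPT})$.*

**Proof.** Let $S^*$ be an optimal solution. By Lemma 4, every call in line 3 has $\kappa\le\beta\,\mathrm{OPT}$. By Lemmas 3(b) and 6(c), line 5 is reached after $O(n^2)$ insertions. Costs are integers, so line 6 repeats the process $O(\log(2+c(V)))$ times.

Suppose $A$ is connected, contains $\rho$ and covers $W$, as it does initially. By Lemmas 3 and 5, the same holds for $A'$.

Every fence of $\mathcal H$ satisfies $\ell(\gamma)<\theta c(A_\gamma)$. Lemma 6(a) therefore gives
$$\ell(\mathcal H)\le C_1\theta\,c(A). \tag{3}$$
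Every fence of $\mathcal H$ traps a user, so $\mathcal H_{S^*}=\mathcal H$. By (1) and Lemma 6(b),
$$\ell(\Gamma(\mathcal H))\le(C_2+2)\big(\mathrm{OPT}+\ell(\mathcal H)\big). \tag{4}$$
At line 5, every $\gamma_i$ that traps a user has $c(A_{\gamma_i})\le\ell(\gamma_i)/\theta$. By Lemma 3,
$$c(A')\le c(\rho)+\ell(\Gamma(\mathcal H))+\kappa+\kappa/\theta. \tag{5}$$
Set $\theta=1/(2C_1(C_2+2))$ and $C_3=C_2+3+\beta+\beta/\theta$. Combining (3)–(5),
$$c(A')\le\tfrac12c(A)+C_3\,\mathrm{OPT}.$$
When the algorithm stops, $c(A')\ge\frac34c(A)$. Hence $c(A)\le4C_3\,\mathrm{OPT}$. $\square$

**Lemma 8.** *A randomized polynomial-time algorithm finds a connected set that contains $\rho$, covers all narrow users, and has expected cost $O(\mathrm{OPT})$.*

**Proof.** For a narrow user $p$, let $\mathcal F_p$ be the set of grid squares containing a site that covers $p$. Then $|\mathcal F_p|\le N_0$ for an absolute constant $N_0$. Fix a corner $b_F$ of each square $F$.

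Minimize $\sum_e\ell(e)x_e+\sum_vc(v)y_v$ over $x,y,a\ge0$, subject to
$$\sum_{F\in\mathcal F_p}a_{pF}\ge1,\qquad a_{pF}\le\sum_{v\in F:\ v\text{ covers }p}y_v,\qquad a_{pF}\le\sum_{e\in E'}x_e.$$
These constraints range over narrow users $p$, squares $F\in\mathcal F_p$, and edge cuts $E'$ of $Q$ that separate $b_F$ from $o$. The program is solvable in polynomial time by minimum-cut separation. An optimal cover $S^*$ together with $Q(S^*)$ shows that its value is $O(\mathrm{OPT})$.

For each $p$, choose a square $F$ with $a_{pF}\ge1/N_0$. Apply the Steiner tree result to $N_0x$, and add $e_0$. This gives a connected graph $X$ of length $O(\mathrm{OPT})$ that contains $o$ and the corners $b_F$ of the chosen squares.

The vector $N_0y$, restricted to sites in chosen squares, fractionally hits the disks of the narrow users. Round it to a hitting set $Z$ of such sites, with expected cost $O(\mathrm{OPT})$. The set $\{\rho\}\cup L(X)\cup Z$ is connected by Lemma 2(a). $\square$

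**Theorem 9.** *Consider connected sensor cover in the plane with a common communication radius, arbitrary nonnegative site costs, and an arbitrary sensing radius for each user. For every feasible instance, a randomized polynomial-time algorithm returns a connected cover whose expected cost is at most an absolute constant times the optimum. The algorithm is deterministic if all sensing radii are at least three times the communication radius.*

**Proof.** For each root, take the union of the sets from Lemmas 7 and 8, omitting the second if there are no narrow users. Both sets contain $\rho$, so the union is a connected cover of expected cost $O(\mathrm{OPT})$. Return the cheapest union. One of the roots belongs to an optimal solution. $\square$

## 5. Applications to lifetime and budgeted coverage

### 5.1. Maximum lifetime

Suppose site $v$ has enough energy to operate for time $E_v>0$. A *schedule* activates each connected cover $S$ for a time $t_S\ge0$, subject to $\sum_{S\ni v}t_S\le E_v$ for every $v$. Its *lifetime* is $\sum_St_S$.

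**Corollary 10.** *In the setting of Theorem 9, a randomized polynomial-time algorithm finds, with high probability, a schedule whose lifetime is within an absolute constant factor of the maximum.*

**Proof.** Apply the packing result of Section 3.2 to the family of connected covers. For each call, run the algorithm of Theorem 9 logarithmically many times and keep the cheapest cover. By Markov's inequality and a union bound, all calls achieve a constant ratio with high probability. $\square$

### 5.2. Budgeted coverage

In this subsection every site has cost $1$, so every edge of $Q$ has length $2$. A good solution may now ignore some users, so it need not come close to every fence. When the fences become expensive to connect, we discard one at random together with the users that it traps.

---

**Algorithm 3: Covering most users of any small network**

**Require:** the root $\rho$, the budget $K$, a set $W_0$ of $w\ge1$ wide users, and a rational $\tau\in(0,1]$.

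1. Set $W\leftarrow W_0$ and $\mathcal H\leftarrow\emptyset$. Let $w(\gamma)$ denote the number of users in the current set $W$ that $\gamma$ traps.
2. While $\pi(\mathcal H)>K/\tau$, choose $\gamma\in\mathcal H$ with probability proportional to $\pi(\gamma)/w(\gamma)$. Remove $\gamma$ from $\mathcal H$, remove its trapped users from $W$, and recompute the prices.
3. Set $M\leftarrow\{\rho\}$.
4. Let $W'$ be the users of $W$ not covered by $M$. Run Algorithm 1 with $\Gamma(\mathcal H)$, $W'$ and the least $t$ for which $\kappa\le\beta K$.
5. If some $\gamma_i$ traps more than $(\tau w/K)\,\ell(\gamma_i)$ users of $W'$, insert one such $\gamma_i$ into $\mathcal H$ and go to line 2.
6. If $L(X)\cup Z$ covers at least $\tau w$ users of $W'$, add it to $M$ and go to line 4. Otherwise return $M$.

---

**Lemma 11.** *Given $\rho$, $K$, $W_0$ and $\tau$ as above, a randomized polynomial-time algorithm finds a connected set $M$ of $O(K/\tau)$ sites with the following property. For every fixed connected $S\ni\rho$ with $|S|\le K$, the expected number of users of $W_0$ covered by $S$ but not by $M$ is at most $\tau|W_0|$.*

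**Proof.** We prove the bound $O(\tau w)$ for Algorithm 3. Dividing $\tau$ by a constant then gives the statement.

*Running time.* A suitable $t$ exists in line 4, by Lemma 4 applied to $\{\rho\}$. The family stays separated by Lemma 6(c), so discarding one fence does not change $w(\gamma)$ for the others. Hence, at all times,
$$w(\gamma)>(\tau w/K)\,\ell(\gamma)>0\qquad\text{for all }\gamma\in\mathcal H. \tag{6}$$
There are therefore at most $w$ discards, with $O(n^2)$ insertions between consecutive ones. After each execution of line 3, line 6 enlarges $M$ at most $\min\{w,1/\tau\}$ times.

*Size.* Summing (6) gives $\ell(\mathcal H)\le K/\tau$. After line 2 we also have $\pi(\mathcal H)\le K/\tau$, so the backbone has length $O(K/\tau)$ by (1). All additions to the final set $M$ use the same backbone. By Lemma 3(a), $M$ is connected and
$$|M|\le1+\ell(\Gamma(\mathcal H))+\beta K/\tau=O(K/\tau).$$

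*Discarded users.* By Lemma 6(b), $\pi(\mathcal H_S)\le C_4K$, where $C_4=C_2(1+2C_1)$. Condition on the history before a discard, and let $\nu=\sum_{\gamma\in\mathcal H}\pi(\gamma)/w(\gamma)$. The expected number of users discarded is $\pi(\mathcal H)/\nu>K/(\tau\nu)$. The expected number of them covered by $S$ is at most $\pi(\mathcal H_S)/\nu\le C_4K/\nu$.

The second expectation is thus at most $C_4\tau$ times the first. At most $w$ users are ever discarded. Summing over the discards, the expected number of discarded users covered by $S$ is at most $C_4\tau w$.

*Remaining users.* Suppose $S$ covers $g$ users of $W'$ in the last call to Algorithm 1. Lemma 4 gives $t\le|W'|-g$. The test in line 5 fails, so the returned fences trap at most $(\tau w/K)\beta K=\beta\tau w$ users of $W'$. By Lemma 3(c), $L(X)\cup Z$ covers at least $g-\beta\tau w$ users of $W'$. The test in line 6 also fails, so $g<(1+\beta)\tau w$. $\square$

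**Theorem 12.** *Consider the budgeted CSP in the plane with a common communication radius, budget $K$, $m$ users and optimum $f^*\ge1$. Suppose that the sensing radii are all equal, or are all at least three times the communication radius. A randomized polynomial-time algorithm finds a connected set of at most $K$ sites with expected coverage*
$$\Omega\!\left(\frac{f^*}{\log_2(2m/f^*)}\right).$$

**Proof.** For a common sensing radius below $3$, Huang et al. [3, Theorem 2] give a constant ratio. We may therefore assume that all users are wide.

Try every root and every value in $\{1,\dots,m\}$ for $f^*$, and return the best set found, or a single site if none is found. Consider the trial with the correct value and a root in an optimal set $S^*$. Put $J=1+\lfloor\log_2(2m/f^*)\rfloor$ and $W=P$. While $|W|\ge f^*/2$, perform the following round.

Apply Lemma 11 to $W$ with $\tau=f^*/(4J|W|)\le1$. If the resulting set $M$ covers at least half of $W$, stop with success. Otherwise replace $W$ by the users of $W$ that $M$ covers.

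Every unsuccessful round at least halves $|W|$, so there are at most $J$ rounds. In each round, the expected number of removed users that $S^*$ covers is at most $f^*/(4J)$. The expected total is at most $f^*/4$. If the loop ends without success, then $|W|<f^*/2$, so more than $f^*/2$ such users were removed. By Markov's inequality, success has probability at least $1/2$.

On success, walk around a spanning tree of $M$, and cut the walk into runs of at most $K$ consecutive sites. This gives $O(1/\tau)$ connected sets, each of size at most $K$, whose union is $M$. The best of them covers $\Omega(\tau|W|)=\Omega(f^*/J)$ users. $\square$

## 6. Conclusion

Minimum-cost connected sensor cover in the plane, with a common communication radius, has a randomized polynomial-time constant-factor approximation. The factor depends neither on the hop parameter nor on the sensing radii. The method also gives a constant ratio for maximum lifetime. For budgeted coverage with a common sensing radius, its ratio depends only on the fraction of users that the optimum covers.

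Three questions remain. First, we have not obtained a constant ratio for the budgeted version when $f^*=o(m)$, so that part of the question in [3] is not settled here. The obstacle is that the losses in Theorem 12 add up over the rounds. Second, our proof lets the sensing radius depend on the user but not on the sensor, and it does not extend directly to heterogeneous fleets. Third, practical use would require a much smaller dynamic program and better constants.
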